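# Exact Limits of Min-entropy Estimation for Hidden Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cryptographic noise source is assessed by estimating its min-entropy rate from one output sequence. The longest repeated substring (LRS) estimator of NIST SP 800-90B and its generalization by Woo et al. do this by counting repeats, but they carry no guarantee for sources with hidden memory. We determine the best possible guarantee. Consider hidden Markov sources on $k$ symbols whose transition probabilities are at least $1/T$. From $L\ge T$ samples, the minimax error for the min-entropy rate is
$$\frac{\log T}{\log (LT)}\log k+O\Big(\frac{\log\log L}{\log L}\Big).$$
The same formula holds for the Rényi entropy rate of every integer order $\alpha\ge2$. It is attained by an estimator that uses only the length of a longest repeated substring. In particular, error $\Delta$ requires $T^{(\log k)/\Delta-1+o(1)}$ samples. We also find the best confidence limits at individual sources. For $T=L^\epsilon$, exactly the fraction $1-\epsilon$ of the min-entropy rate can be certified, and the best upper limit is the Rényi entropy rate of order $1+1/\epsilon$.

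## I. Introduction

The strength of a cryptographic key depends on how hard it is to guess the noise from which the key was derived. NIST Special Publication (SP) 800-90B [1] therefore rates a noise source by its min-entropy per sample. When the source is not independent and identically distributed (IID), the standard runs ten estimators on a recorded sequence and reports the smallest result.

One of the ten, the *longest repeated substring (LRS) estimator*, targets the collision entropy, which can exceed the min-entropy. Woo, Yoo, Kim, Cassuto, and Kim [2] proposed to count $\alpha$-fold repeats and to convert the resulting Rényi entropy into a min-entropy by an inequality from [3]. Their aim was an estimate that is both accurate and conservative for non-IID sources. This leaves three questions. How accurate can any estimate be? How much min-entropy can be certified? Do repeated substrings contain enough information to reach these limits?

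Much is known when the state of the source can be read from its output. The IID case is settled [4]–[6]. For Markov chains, Kamath and Verdú [7] gave upper bounds under reversibility, and Obremski and Skorski [8] gave polynomial lower bounds. Skórski [9] obtained sharp bounds for learning binary sources of finite order. A physical source, however, usually has an internal state that the evaluator does not see. For hidden Markov sources, the Rényi entropy rate of a known model has been studied [10], [11]. To our knowledge, no minimax rate for estimating it was known.

In this paper, we answer the three questions for hidden Markov sources whose transition probabilities are at least $1/T$. Such a source has at most $T$ hidden states. Let $h_\alpha$ denote the Rényi entropy rate of order $\alpha$, so that $h_\infty$ is the min-entropy rate.

1. *Accuracy.* For every $\alpha\in\{2,3,\ldots,\infty\}$, the minimax error for $h_\alpha$ is $\log k\cdot\log T/\log(LT)$, up to $O(\log\log L/\log L)$ (Theorem 11). For binary sources, an error of $0.1$ bit needs $T^{9+o(1)}$ samples, and an error of $0.01$ bit needs $T^{99+o(1)}$.
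2. *Certification.* Let $T=L^\epsilon$. At every fixed source of full support, the best confidence interval for $h_\infty$ is asymptotically $[(1-\epsilon)h_\infty,\ h_{1+1/\epsilon}]$ (Theorem 13). Thus even a fair coin cannot be certified at full min-entropy. Its collision entropy, in contrast, can be certified in full from $T^4$ samples (Corollary 14).
3. *Repeated substrings suffice.* The minimax error and the best lower limit on $h_\infty$ are both attained by a single statistic, the length of the longest $\alpha$-fold repeat. The algorithm of [2] computes essentially this length, but uses it only as the endpoint of a loop.

**Table I. Samples for error $\Delta$ in the min-entropy rate**

| Source class | Samples |
|---|---|
| IID on $k$ symbols [5], [6] | $\Theta(\Delta^{-2}k\log k)$ |
| Markov chain with $k$ visible states [8] | $\Omega(k^2)$ |
| Binary, order $d$, bounded bias [9] | at most $2^{O(d)}\Delta^{-2}$ |
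| Hidden Markov, transitions $\ge 1/T$ (this paper) | $T^{(\log k)/\Delta-1+o(1)}$ |

For a fixed mixing source, the link between repeat lengths and Rényi entropy rates is well established [12]–[15]. Our upper bound on the error is a uniform, finite-sample form of this link. The main new ingredient is the converse (Lemma 10). It changes the probabilities of long paths by exponential factors and keeps all transition probabilities large, while the law of $L$ samples stays almost unchanged.

Section II fixes the model and shows that the conversion in [2] can overestimate. Section III gives the estimator, and Section IV proves its minimax optimality. Section V treats individual sources. Section VI evaluates the limits on examples, and Section VII concludes.

## II. Preliminaries: Entropy Rates and Hidden Markov Sources

### A. Entropy Rates

Logarithms are to base two. The alphabet $\mathcal X$ has fixed size $k\ge2$, and the sample is $X_1^L$. For a stationary source $P$, let $P_m$ be the law of $X_1^m$. Throughout,
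$$\lambda=\frac{\alpha}{\alpha-1}\quad\text{for }\alpha\in(1,\infty),\qquad \lambda=1\quad\text{for }\alpha=\infty.$$
For a nonnegative vector $G$, put $H_\alpha(G)=-\lambda\log\|G\|_\alpha$. The Rényi entropy rate is $h_\alpha(P)=\lim_m H_\alpha(P_m)/m$. It is non-increasing in $\alpha$, and
$$h_\alpha/\lambda\le h_\infty\le h_\alpha\le\log k. \tag{1}$$

We collect all orders into one function:
$$\Phi_P(t)=\begin{cases}t\,h_\infty(P),&0<t\le1,\\ h_{t/(t-1)}(P),&t>1.\end{cases}$$
Thus $h_\alpha(P)=\Phi_P(\lambda)$.

For a probability vector $\mu$, let $H(\mu)$ be its Shannon entropy and let $D(\mu\|G)=\sum_w\mu(w)\log(\mu(w)/G(w))$. If $t>1$ and $\nu$ is the probability vector proportional to $G^{t/(t-1)}$, then direct substitution gives
$$H(\mu)+tD(\mu\|G)=H_{t/(t-1)}(G)+(t-1)D(\mu\|\nu). \tag{2}$$
For $t\le1$, the left side is concave in $\mu$, so its minimum is $tH_\infty(G)$, attained at a point mass. Hence
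$$\Phi_P(t)=\lim_{m\to\infty}\frac1m\min_\mu\{H(\mu)+tD(\mu\|P_m)\}. \tag{3}$$
In particular, $\Phi_P$ is concave and therefore continuous on $(0,\infty)$.

### B. Source Model

**Definition 1.** A hidden Markov source consists of a stationary finite Markov chain $(S_t)$ and a memoryless channel, possibly deterministic, that produces $X_t$ from $S_t$. The class $\mathcal H(T)$ contains the sources for which every transition probability of $(S_t)$ is at least $1/T$. The subclass with at most $N$ hidden states is $\mathcal H(T,N)$.

For $P\in\mathcal H(T)$ and $w\in\mathcal X^m$, put
$$P^*(w)=\max_s\Pr(X_1^m=w\mid S_1=s),\qquad P_*(w)=P^*(w)/T.$$

**Lemma 2.** For every $t\ge0$,
$$P_*(w)\le\Pr(X_{t+1}^{t+m}=w\mid X_1^t,S_1^t)\le P^*(w). \tag{4}$$
The rate $h_\alpha$ exists, and the restriction $P_m^*$ of $P^*$ to $\mathcal X^m$ satisfies
$$2^{-mh_\alpha/\lambda}\le\|P^*_m\|_\alpha\le T\,2^{-mh_\alpha/\lambda}. \tag{5}$$

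*Proof:* Given the past, $S_{t+1}$ takes each value with probability at least $1/T$. This proves (4). It follows that $\|P_{m+n}\|_\alpha\le T\|P_m\|_\alpha\|P_n\|_\alpha$, so the rate exists by subadditivity. Applying (4) to $j$ consecutive blocks gives
$$(\|P_m^*\|_\alpha/T)^j\le\|P_{jm}\|_\alpha\le\|P_m^*\|_\alpha^j.$$
Take $j$th roots and let $j\to\infty$. ∎

### C. Generalized LRS Estimator and Hidden Memory

The estimator of [2] first estimates $M=2^{-(\alpha-1)h_\alpha}$ from repeat counts. It then solves
$$M=\widehat\theta^{\,\alpha}+\frac{(1-\widehat\theta)^\alpha}{(k-1)^{\alpha-1}},\qquad\widehat\theta\in[1/k,1], \tag{6}$$
and reports $-\log\widehat\theta$, less a small confidence margin. The conversion (6) is conservative for a single distribution. The following source shows that it is not conservative for rates.

**Definition 3 (Sticky Source).** Let $1/k\le\theta<1$ and $0<\kappa<1$. The hidden states are $\mathcal X\cup\{\diamond\}$. The chain moves to $\diamond$ with probability $\theta$ from $\diamond$, and with probability $\kappa$ from any other state. Otherwise it moves to a uniform element of $\mathcal X$. A state in $\mathcal X$ emits itself, and $\diamond$ emits a fixed symbol.

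**Lemma 4.** Let $R$ be the law of the hidden path, and let $n_\diamond(\mathbf s)$ count the visits of a path $\mathbf s$ to $\diamond$. Suppose that $\theta2^{-\gamma}\le k^{-1/\lambda}2^d$ with $\gamma,d\ge0$. For $x\in\mathcal X^n$, put $G(x)=\sum_{\mathbf s\text{ emits }x}R(\mathbf s)2^{-\gamma n_\diamond(\mathbf s)}$. Then
$$\|G\|_\alpha\le C\big[k^{-1/\lambda}2^d(1+\sqrt{k\kappa})\big]^n,$$
where $C$ does not depend on $n$.

*Proof:* Group the paths by the set $I$ of times spent in $\diamond$. Let $e(I)$ be the number of moves from $\mathcal X$ to $\diamond$. The $k^{n-|I|}$ paths of a group emit distinct words. Since $\kappa\le\theta\cdot k\kappa$, each has probability at most $k\cdot k^{-(n-|I|)}\theta^{|I|}(k\kappa)^{e(I)}$. The contribution of the group to $G$ therefore has $\ell_\alpha$ norm at most
$$k\cdot k^{-(n-|I|)/\lambda}(\theta2^{-\gamma})^{|I|}(k\kappa)^{e(I)}\le k\,(k^{-1/\lambda}2^d)^n(k\kappa)^{e(I)}.$$
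Now $\sum_I(k\kappa)^{e(I)}$ is the sum of the entries of the $(n-1)$th power of
$$\begin{pmatrix}1&k\kappa\\1&1\end{pmatrix}, \tag{7}$$
whose eigenvalues are $1\pm\sqrt{k\kappa}$. The triangle inequality completes the proof. ∎

**Proposition 5.** For every $k$ and every finite $\alpha$, there are sources with $h_\infty\le(1-1/\alpha)\log k$ for which (6), applied to the exact $h_\alpha$, returns a value arbitrarily close to $\log k$.

*Proof:* Take $\theta=k^{-1/\lambda}$. The path that stays in $\diamond$ gives $h_\infty\le(\log k)/\lambda$. Lemma 4 with $\gamma=d=0$ gives $h_\alpha\to\log k$ as $\kappa\to0$. Hence $\widehat\theta\to1/k$. ∎

## III. Min-entropy Estimation by the LRS Length

### A. Proposed Estimator

> **Algorithm 1** (LRS length estimator)
>
> **Input:** $X_1^L$, the bound $T$, an integer $\alpha\ge2$, and $\delta\in(0,1)$.
>
> 1. Find the largest $v\ge0$ such that some word of length $v$ has $\alpha$ pairwise disjoint occurrences in $X_1^L$.
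> 2. Set $\widehat h:=\min\left\{\dfrac{\lambda\log L}{v},\ \dfrac{\log L}{\log(LT)}\log k\right\}$.
> 3. Set $\tau:=\lceil2\ln(2/\delta)\rceil$ and $\underline h:=\dfrac1{v+1}\log\dfrac{L}{2\alpha\tau T(v+1)}$.
>
> **Output:** The estimate $\widehat h$ of $h_\alpha$ and the lower confidence limit $\underline h$ for $h_\infty$.

For the min-entropy rate, we use the order $\alpha=\lceil\log L\rceil$. A logarithmic order is also used for IID sources in [6].

**Lemma 6.** Suppose that $\Pr(Y_i=w\mid Y_1^{i-1})\ge G(w)$ for all $i$ and $w$, where $G\ge0$ is nonzero. The probability that no value occurs $\alpha$ times among $Y_1,\ldots,Y_l$ is at most $2\exp(-\frac12\lfloor l\|G\|_\alpha/\alpha\rfloor)$.

*Proof:* When $Y_i=w$, keep it with probability $G(w)/\Pr(Y_i=w\mid Y_1^{i-1})$, and erase it otherwise. The resulting variables are IID and equal $w$ with probability $G(w)$. It suffices to find a repeat among the kept values.

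Consider a batch of such IID variables whose size is Poisson with mean $\alpha/\|G\|_\alpha$. Its counts are independent Poisson variables with means $\mu_w=\alpha G(w)/\|G\|_\alpha\le\alpha$. A Poisson variable with integer mean has that mean as a median. By thinning a Poisson variable of mean $\alpha$, the count of $w$ reaches $\alpha$ with probability at least $\frac12(\mu_w/\alpha)^\alpha$. These bounds sum to $\frac12$, so the batch fails with probability at most $e^{-1/2}$.

A sample whose size is Poisson with mean $l$ contains $\lfloor l\|G\|_\alpha/\alpha\rfloor$ independent batches. Its size is at most $l$ with probability at least $\frac12$, which accounts for the factor two. ∎

**Theorem 7.** For every $P\in\mathcal H(T)$ and every $L$, each of the following holds with probability at least $1-\delta$:
$$\underline h\le h_\alpha/\lambda\le h_\infty, \tag{8}$$
$$v\,h_\alpha/\lambda\le\log(LT/\delta). \tag{9}$$

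*Proof:* Let $m\ge0$ be the largest integer with $L2^{-mh_\alpha/\lambda}\ge2\alpha\tau Tm$. If $m\ge1$, cut the sample into $l=\lfloor L/m\rfloor\ge L/(2m)$ blocks of length $m$. By (4), Lemma 6 applies with $G=P_m^*/T$. By (5), $l\|G\|_\alpha/\alpha\ge\tau$. Hence $v\ge m$ with probability at least $1-\delta$, and this is trivially true if $m=0$. On this event, $v+1$ violates the inequality that defines $m$. Together with (1), this gives (8).

By (4), any $\alpha$ disjoint windows of length $m$ agree with probability at most $\|P_m^*\|_\alpha^\alpha$. A union bound and (5) give $\Pr(v\ge m)\le(LT2^{-mh_\alpha/\lambda})^\alpha$ for every $m$. This implies (9). ∎

### B. Error of Proposed Estimator

Write $\omega_L=\log\log L/\log L$. In this section and the next, $L$ is large and implied constants depend only on $k$.

**Corollary 8.** For $1\le T\le L$, $2\le\alpha\le\lceil\log L\rceil$, and $P\in\mathcal H(T)$,
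$$\mathbb E|\widehat h-h_\alpha|\le\frac{\log T}{\log(LT)}\log k+O(\omega_L).$$

*Proof:* Put $\epsilon=\log T/\log L$, $y=(\lambda\log L)/v$, and $y_0=(\log k)/(1+\epsilon)$. Then $\widehat h=\min\{y,y_0\}$. The pigeonhole principle gives $v\ge\lfloor\log L/(2\log k)\rfloor$. Hence $y=O(1)$ and $\log(v+1)/v=O(\omega_L)$.

Apply Theorem 7 with $\delta=1/\log L$. With probability at least $1-2\delta$,
$$(1-\epsilon)y-O(\omega_L)\le h_\alpha\le(1+\epsilon)y+O(\omega_L).$$
Since also $h_\alpha\le\log k=(1+\epsilon)y_0$, both inequalities remain true with $\widehat h$ in place of $y$. The error is then at most $\epsilon y_0+O(\omega_L)$. The remaining event contributes at most $2\delta\log k$. ∎

**Remark 9.** This section uses the model only through the bounds (4) on probabilities conditioned on past outputs. It therefore covers every stationary source for which a change of the past alters the probability of any word by a factor of at most $T$. No finite state space is needed.

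## IV. Minimax Optimality of the LRS Length

### A. Hidden Tilting

We need sources that look alike on $L$ samples and have different entropy rates. A natural plan is to keep a counter and alter the source only when the counter reaches a level that is too rare to occur in the sample. The top states of such a counter have probability below $1/L$, so this plan needs $T>L$.

The next lemma removes this obstacle. Its chains enter every counter state often, and the effects of these entries on the output cancel exactly. For a function $f$ on states, write $f(s_1^n)=\sum_{t=1}^nf(s_t)$.

**Lemma 10 (Hidden Tilting).** Let $K\ge\max\{2^{10},\log L\}$ be an integer. Let $R$ be the law of a stationary Markov chain on $\mathcal S$ whose transition matrix $A$ has all entries at least $1/K$. Let $f:\mathcal S\to K^{-1}\mathbb Z$ satisfy $|f|\le\log K$. Suppose that a real $q\ge1$ and an integer $b$ satisfy
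$$1\le b\le\log L,\qquad qb\ge\log(LK^{14}),$$
and that the matrix $\big(A(s,s')2^{qf(s')}\big)$ has spectral radius at most one.

Then there are two stationary Markov chains, on sets $\mathcal S\times\Gamma^+$ and $\mathcal S\times\Gamma^-$, each with at most $K^5$ states and with all transition probabilities at least $2^{-b}K^{-9}$. The laws $R^\pm$ of their first coordinates satisfy
$$d_{\rm TV}(R_L^\pm,R_L)\le1/K, \tag{10}$$
$$R^+(s_1^n)\ge C^{-1}R(s_1^n)\,2^{f(s_1^n)-3n/K}, \tag{11}$$
$$R^-(s_1^n)\le C\,R(s_1^n)\,2^{-f(s_1^n)+3n/K}, \tag{12}$$
where $C$ depends on neither $n$ nor $s_1^n$.

*Proof:* See Appendix A. ∎

The construction borrows three classical devices: the representation of signed weights by nonnegative automata [16], the cumulative sum counter [17], and Doob's transform.

### B. Minimax Error

Define
$$\mathcal R_\alpha(L,T)=\inf_{\widetilde h}\sup_{P\in\mathcal H(T)}\mathbb E_P\big|\widetilde h(X_1^L)-h_\alpha(P)\big|,$$
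where the infimum is over all estimators.

**Theorem 11.** Uniformly in $1\le T\le L$ and $\alpha\in\{2,3,\ldots,\infty\}$,
$$\mathcal R_\alpha(L,T)=\frac{\log T}{\log(LT)}\log k+O\Big(\frac{\log\log L}{\log L}\Big).$$
Algorithm 1 with order $\min\{\alpha,\lceil\log L\rceil\}$ attains this error. The lower bound holds already for sources with $O(\log^{10}L)$ hidden states.

*Proof:* Let $\ell=\lceil\log L\rceil$. If $\alpha>\ell$, then $0\le h_\ell-h_\alpha\le(\log k)/\ell$ by (1). The upper bound thus follows from Corollary 8.

For the lower bound, set
$$d=1/\ell,\qquad K=4k\ell^2,\qquad b=\lfloor\log(T/K^9)\rfloor.$$
If $b<1$, then $\log T=O(\log\log L)$ and there is nothing to prove. Otherwise, put $q=\log(LK^{14})/b\ge1$. Take the sticky source with
$$\kappa=1/K,\qquad\theta=k^{-q/(\lambda(q+1))}\in[k^{-1},k^{-1/4}].$$
Its transition probabilities are at least $1/K$. Let $\gamma$ be $q^{-1}\log(1/\theta)$ rounded down to a multiple of $1/K$. Put $f(\diamond)=\gamma-d$, and $f=-d$ elsewhere.

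We check the spectral condition. Merging the states of $\mathcal X$ preserves the spectral radius of $\big(A(s,s')2^{qf(s')}\big)$ and gives
$$2^{-qd}\begin{pmatrix}1-\kappa&\kappa2^{q\gamma}\\1-\theta&\theta2^{q\gamma}\end{pmatrix}.$$
Since $2^{q\gamma}\le1/\theta\le k$, this is entrywise at most $2^{-d}$ times (7). Its spectral radius is therefore at most $2^{-d}(1+d/2)\le1$.

Lemma 10 now applies. Let $Q^\pm\in\mathcal H(T,K^5)$ be obtained by applying the output map of the sticky source to $R^\pm$. By (1), and by (11) for the path that stays in $\diamond$,
$$h_\alpha(Q^+)\le\lambda\Big(\log\frac1\theta-\gamma\Big)+O(d)=\frac{q-1}{q+1}\log k+O(d).$$
Next, $\theta2^{-\gamma}\le\theta^{1+1/q}2^{1/K}\le k^{-1/\lambda}2^d$. Hence (12) and Lemma 4 give
$$h_\alpha(Q^-)\ge\log k-O(d).$$

By (10), $d_{\rm TV}(Q_L^+,Q_L^-)\le2/K$. Le Cam's two-point bound yields
$$\mathcal R_\alpha(L,T)\ge\frac{h_\alpha(Q^-)-h_\alpha(Q^+)}2\Big(1-\frac2K\Big)\ge\frac{\log k}{q+1}-O(d).$$
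Finally,
$$\frac1{q+1}=\frac{b}{b+\log(LK^{14})}=\frac{\log T}{\log(LT)}-O(\omega_L).\qquad∎$$

**Corollary 12.** Fix $0<\Delta<\frac12\log k$. As $T\to\infty$, the least $L$ with $\mathcal R_\alpha(L,T)\le\Delta$ is $T^{(\log k)/\Delta-1+o(1)}$.

*Proof:* For fixed $c\ge1$, Theorem 11 gives $\mathcal R_\alpha(\lceil T^c\rceil,T)\to(\log k)/(c+1)$. Also, $\mathcal R_\alpha$ is non-increasing in $L$. ∎

## V. Optimal Confidence Limits for Individual Sources

Theorem 11 concerns the worst source. An evaluator might hope to do better when the device under test is in fact simple. We now determine how much better.

Fix $\epsilon,\delta\in(0,1)$ and $\alpha\in(1,\infty]$. Let $L\to\infty$ with $T=L^\epsilon$ and $\log^6L\le N\le T$. The choice $N=T$ gives the whole class $\mathcal H(T)$.

A lower limit $\underline h_L(X_1^L)$ is *valid* if $Q(\underline h_L\le h_\alpha(Q))\ge1-\delta$ for every $Q\in\mathcal H(T,N)$. It *reaches* $x$ at $P$ if $P(\underline h_L\ge x-\zeta)\to1$ for every $\zeta>0$. The definitions for upper limits are symmetric.

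A source $P$ is *regular* if it belongs to $\mathcal H(T_0)$ for some fixed $T_0$ and gives positive probability to every symbol. Put
$$h_{\rm lo}(P)=\Phi_P((1-\epsilon)\lambda),\qquad h_{\rm up}(P)=\Phi_P((1+\epsilon)\lambda).$$
For the min-entropy rate, these are
$$h_{\rm lo}(P)=(1-\epsilon)\,h_\infty(P),\qquad h_{\rm up}(P)=h_{1+1/\epsilon}(P). \tag{13}$$

**Theorem 13.**

1. For all valid limits, every regular $P$, and every $\zeta>0$,
$$\limsup_{L\to\infty}P\big(\underline h_L>h_{\rm lo}(P)+\zeta\big)\le\delta,\qquad\limsup_{L\to\infty}P\big(\overline h_L<h_{\rm up}(P)-\zeta\big)\le\delta.$$
2. There is a valid upper limit that reaches $h_{\rm up}(P)$ at every regular $P$.
3. For $\alpha=\infty$, the limit $\underline h$ of Algorithm 1 with order $\lceil\log L\rceil$ is valid and reaches $h_{\rm lo}(P)$ at every regular $P$.
4. Let $\alpha<\infty$ and $N\le L^{\rho+o(1)}$, where $\epsilon+2\rho<1$. There is a valid lower limit that reaches $\Phi_P\big((1-\frac{\epsilon}{1-2\rho})\lambda\big)$ at every regular $P$. For $N=L^{o(1)}$, this value is $h_{\rm lo}(P)$.

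*Proof:* Part 1 is proved in Appendix B, and Parts 2–4 in Appendix C. ∎

For the uniform IID source, $\Phi_P(t)=\min\{t,1\}\log k$. Substitution gives a threshold in the order $\alpha$.

**Corollary 14.** Let $P$ be the uniform IID source, and let $\alpha<\infty$.

1. The largest value that a valid lower limit for $h_\infty$ can reach is $(1-\epsilon)\log k$.
2. If $N=L^{o(1)}$, a valid lower limit for $h_\alpha$ can reach $\log k$ if and only if $\alpha\le\log L/\log T$.
3. On the whole class $\mathcal H(T)$, a valid lower limit for $h_\alpha$ can reach $\log k$ whenever $L\ge T^{\alpha+2}$.

**Remark 15.** The loss in the lower limit does not require a large or slowly mixing source. The sources that force it have at most $\log^6L$ hidden states and mixing time $O(\log^4L)$ (see Appendix A-B).

## VI. Numerical Examples

Table II evaluates (13) for three of the binary sources used in [2]. The binary memoryless source (BMS) and the symmetric first-order Markov source with the same parameter $p$ have equal Rényi entropy rates, so they share a row. The entries are limits as $L\to\infty$, not simulations. At practical lengths, the $\log\log L$ terms are significant, and the finite-sample limit (8) should be used.

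**Table II. Best limiting confidence intervals for $h_\infty$**

| Source | $h_\infty$ | $L=T^2$ | $L=T^4$ | $L=T^{10}$ |
|---|---|---|---|---|
| Fair coin | 1 | [0.500, 1] | [0.750, 1] | [0.900, 1] |
| BMS or Markov, $p=0.3$ | 0.515 | [0.257, 0.717] | [0.386, 0.638] | [0.463, 0.566] |

## VII. Conclusion

We determined the minimax error and the best confidence limits for the min-entropy rate of hidden Markov sources. The length of a longest repeated substring attains both the minimax error and the best lower limit. A valid assessment must give up the fraction $\log T/\log L$ of the min-entropy rate, even for a perfect source. For such a source, Rényi entropy rates of small order can be certified without loss.

Two cases remain open. Theorem 11 identifies the leading term only when $\log T/\log\log L\to\infty$. For finite $\alpha$, our lower limit is proved optimal in general only when $N=L^{o(1)}$.

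## Appendix A: Proof of Lemma 10

Write $\mathbb E_s$ and $\Pr_s$ for the chain $R$ started from $S_0=s$. Let $\chi$ be a positive Perron eigenvector of $\big(A(s,s')2^{qf(s')}\big)$. Any two rows of this matrix agree within a factor $K$, so $\max\chi\le K\min\chi$. The process $2^{qf(S_1^n)}\chi(S_n)$ is a supermartingale. Together with Jensen's inequality and the maximal inequality, this gives
$$\mathbb E_s2^{qf(S_1^n)}\le K,\qquad\mathbb E_s2^{f(S_1^n)}\le K,\qquad\Pr\nolimits_s\Big(\sup_nf(S_1^n)>x\Big)\le K2^{-qx}. \tag{14}$$
Put $\beta=K^{-12}/L$.

### A. From an Automaton to a Markov Chain

An *automaton* consists of a finite set $\Gamma$, nonnegative $\Gamma\times\Gamma$ matrices $M_s$ for $s\in\mathcal S$, and positive vectors $\xi$ and $c$ on $\Gamma$. For $w=s_1\cdots s_n$, put
$$V_g(w)=(M_{s_1}\cdots M_{s_n}c)(g),\qquad F(w)=\sum_g\xi(g)V_g(w).$$
Given $\eta\in(0,1)$, let $J$ be independent of the chain, with $\Pr(J=j)=\eta(1-\eta)^{j-1}$ for $j\ge1$. Put
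$$u(s,g)=\mathbb E_sV_g(S_1^J),\qquad r(s)=\sum_g\xi(g)u(s,g)=\mathbb E_sF(S_1^J).$$
We will construct two automata with $|\Gamma|\le K^4$, $\eta\ge1/(KL)$, and the following properties.

- **(C1)** $\mathbb E_s|F(S_1^n)-1|\le n\beta$ for all $s$ and $n\ge1$.
- **(C2)** $V_g(s)\ge1/K$ for every $g$ and every one-letter word $s$.
- **(C3)** $\eta\cdot\min\xi\cdot\min u/\max u\ge2^{-b}K^{-6}/64$.

By (C1), $|r(s)-1|\le\beta/\eta\le K^{-11}$. Define the probability of a move from $(s,g)$ to $(s',g')$ as
$$A(s,s')\left[(1-\eta)M_{s'}(g,g')+\eta\,V_g(s')\frac{\xi(g')}{r(s')}\right]\frac{u(s',g')}{u(s,g)}. \tag{15}$$
Conditioning on the first step gives
$$u(s,g)=\sum_{s'}A(s,s')\Big[(1-\eta)\sum_{g'}M_{s'}(g,g')u(s',g')+\eta V_g(s')\Big],$$
so the rows of (15) sum to one. We call a move made through the second term in the bracket a *restart*. By (C2) and (C3), this term alone makes (15) at least $2^{-b}K^{-8}/128\ge2^{-b}K^{-9}$. Since $|\mathcal S|\le K$, there are at most $K^5$ states.

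We next prove (10). After a restart into first coordinate $s$, the second coordinate has law $\xi(g)u(s,g)/r(s)$, whatever happened earlier. Consider the segment $w$ of first coordinates up to and including the next restart. The factors $u$ telescope, so $w$ has probability
$$\eta(1-\eta)^{|w|-1}\Pr\nolimits_s(S_1^{|w|}=w)\,\frac{F(w)}{r(s)}.$$
Without the last factor, this is the law of a segment of $R$, cut after each step independently with probability $\eta$. The total variation distance between the two segment laws is
$$\tfrac12\mathbb E_s|F(S_1^J)/r(s)-1|\le\mathbb E_s|F(S_1^J)-1|\le\beta/\eta.$$

Start both processes just after a restart, with $s$ drawn from the stationary law of $A$, and couple them segment by segment. The expected number of segments of $R$ that begin within $n$ steps is at most $1+n\eta$. The coupling therefore fails within $n$ steps with probability at most $\beta/\eta+n\beta$.

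Take $n=LK^{10}+L$. All entries of (15) are at least $1/(LK^9)$, so after $LK^{10}$ steps the new chain is within $e^{-K}$ of stationarity. Comparing the last $L$ steps bounds the distance in (10) by $e^{-K}+K^{-11}+2K^{-2}\le1/K$.

### B. The Automaton for $R^+$

Set $\eta=1/K$, $B=\lceil\log(LK^{14})\rceil\le2K$, and $Z=K^{-1}\mathbb Z\cap[-B,b]$. Let
$$\Gamma^+=(Z\times\{\pm1\})\cup\{\dagger,\top\}.$$
Then $|\Gamma^+|=2|Z|+2\le8K^2$. On reading $s$, the automaton moves as follows.

- The state $(z,\sigma)$ moves with weight one to $(z+f(s),\sigma)$ if $z+f(s)\in Z$, and to $\dagger$ otherwise.
- The state $\dagger$ stays put with weight one.
- The state $\top$ stays put with weight $2^{f(s)}$.

Put $c(z,\sigma)=1+\sigma2^{z-b-1}$ and $c(\dagger)=c(\top)=1$. With $a=1/|\Gamma^+|$, put $\xi(0,-1)=2a$, $\xi(\top)=a2^{-b-1}$, and $\xi=a$ elsewhere.

For each $z$, we have $V_{(z,1)}+V_{(z,-1)}=2$. The extra weight on $(0,-1)$ cancels the contribution of $\top$ as long as its counter remains in $Z$. Hence
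$$F(w)=1+a\,2^{f(w)-b-1}\,\mathbf 1\{f(w')\notin Z\text{ for some prefix }w'\text{ of }w\}.$$
Condition on the first exit from $Z$ and use (14). This gives
$$\begin{aligned}\mathbb E_s|F(S_1^n)-1|&\le2^{-b-1}K\Big(2^{-B}+\sum_{j=1}^n\mathbb E_s\big[2^{f(S_1^j)};\,f(S_1^j)>b\big]\Big)\\&\le2^{-b-1}K\big(2^{-B}+nK2^{-(q-1)b}\big)\le n\beta,\end{aligned}$$
which is (C1).

For $g\ne\top$, the function $V_g$ takes values in $[\frac12,\frac32]$. Also $V_\top(s)=2^{f(s)}\ge1/K$, so (C2) holds. The term $J=1$ and (14) give $K^{-2}\le u\le K$. Since $\min\xi\ge2^{-b}/(16K^2)$, (C3) holds.

To obtain (11), keep only the paths that start with second coordinate $\top$ and never restart. Up to a factor bounded independently of $n$, their probability is $R(s_1^n)(1-1/K)^n2^{f(s_1^n)}$.

For Remark 15, fix $s'$. From any state, a restart into first coordinate $s'$ has probability $A(s,s')\eta V_g(s')/u(s,g)\ge K^{-4}$, and the law after this restart is always the same. The mixing time is therefore $O(K^4)$.

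### C. The Automaton for $R^-$

Set $\eta=2^{-b}/K$ and $Z=K^{-1}\mathbb Z\cap[0,b]$. On reading $s$, a counter at $z\in Z$ moves to
$$z\cdot s=\min\{b,\max\{0,z+f(s)\}\}$$
and has *overflow* $(z+f(s)-b)_+$. Let $W_z(w)=2^{-x}$, where $x$ is the total overflow on reading $w$ from $z$. Both the new position and the overflow are non-decreasing in $z$, so $W_z(w)$ is non-increasing in $z$. The final position is at most $b$, so
$$W_z(w)\le2^{b-f(w)}. \tag{16}$$

Call $w$ *steep* if it has a substring $w'$ with $f(w')>b$. By (14),
$$\Pr\nolimits_s(S_1^n\text{ is steep})\le nK2^{-qb}\le n\beta. \tag{17}$$
We claim that, if $w$ is not steep, then
$$W_0(w)=1,\qquad W_z(w)\ge2^{-\max_{t\ge0}f(w_1^t)}\quad\text{for all }z. \tag{18}$$
Suppose that the counter started at $z$ overflows, and let $t$ be the last time it does. If the counter is zero at some time $0\le i<t$, take the last such $i$. Then $f(w_{i+1}^t)>b$, which is excluded. So the counter is positive at all times up to $t$. In particular $z>0$, and the total overflow is $z+f(w_1^t)-b\le f(w_1^t)$. This proves (18).

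Let $\Gamma^-=\{(y,z)\in Z^2:y\le z\}$, so that $|\Gamma^-|\le K^4$, and let $c\equiv1$. On reading $s$, the state $(y,z)$ sends

- weight $W_z(s)$ to $(y\cdot s,\,z\cdot s)$, and
- weight $2(W_y(s)-W_z(s))\ge0$ to $(y\cdot s,\,y\cdot s)$.

The weights add if the two targets coincide. Induction on the word length gives
$$V_{(y,z)}=2W_y-W_z,\qquad\text{so}\qquad W_y\le V_{(y,z)}\le2W_y.$$
In particular,
$$V_{(y,z)}+V_{(z,z)}+2V_{(0,y)}=4W_0.$$
With $\mathbf e_g$ denoting a unit vector, define
$$\xi=\frac1{4|\Gamma^-|}\sum_{(y,z)\in\Gamma^-}\big(\mathbf e_{(y,z)}+\mathbf e_{(z,z)}+2\mathbf e_{(0,y)}\big).$$
Then $\min\xi\ge1/(4K^4)$, and $F=W_0$.

Property (C1) follows from (17) and (18). One step overflows by at most $\log K$, which gives (C2). By (14), the event $\sup_nf(S_1^n)>\log(4K)$ has probability at most $\frac14$. By (17), $S_1^J$ is steep with probability at most $\beta/\eta\le\frac14$. Hence (18) gives $1/(8K)\le u\le2$, and (C3) follows.

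Finally, expand the probability of $s_1^n$ under (15) according to the set of restart times. The factors $u$ telescope, and each restart contributes $\eta/r\le2\eta$. The restarts cut $s_1^n$ into pieces. By (16), each piece $w$ contributes at most $2^{b-f(w)}$, apart from bounded factors for the first and last pieces. Summing over all sets of restart times gives
$$R^-(s_1^n)\le C\,R(s_1^n)\,2^{-f(s_1^n)}(1+2\eta2^b)^n.$$
Since $1+2\eta2^b=1+2/K\le2^{3/K}$, this proves (12). ∎

## Appendix B: Proof of Theorem 13, Part 1

Let $P\in\mathcal H(T_0)$ be regular. By (4), every word has positive probability. Fix $q>1/\epsilon$, a length $m$, and a positive probability vector $\nu$ on $\mathcal X^m$. Put
$$\phi(w)=\Big\lfloor\frac1q\log\frac{\nu(w)}{P^*(w)}\Big\rfloor-1,\qquad G^\pm(w)=P^*(w)2^{\pm\phi(w)}.$$

*The chain to be tilted.* Add a register $Y_t$ that holds a word of length between $1$ and $m$. Normally, $Y_t=Y_{t-1}X_t$ if $|Y_{t-1}|<m$, and $Y_t=X_t$ otherwise. At each time, independently with probability $\kappa$, a *glitch* sets $Y_t$ to a uniformly random value instead. The register does not affect the output.

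Let $R$ be the law of the Markov chain $(S_t,X_t,Y_t)$, restricted to triples with positive emission probability. For $\kappa>0$, all its transition probabilities are positive. Put $f=\phi(Y_t)$ when $|Y_t|=m$, and $f=0$ otherwise.

We have $\sum_wP^*(w)2^{q\phi(w)}\le\frac12$. By (4), the matrix $\big(A(s,s')2^{qf(s')}\big)$ has spectral radius at most $2^{-1/m}$ when $\kappa=0$. By continuity, the radius is below one for all small $\kappa>0$.

For such a fixed $\kappa$ and large $L$, Lemma 10 applies with $K=\lceil\log L\rceil$ and $b=\lceil q^{-1}\log(LK^{14})\rceil$. Since $2^bK^9\le T$ and $K^5\le N$, it gives output laws $Q^\pm\in\mathcal H(T,N)$ with $d_{\rm TV}(Q_L^\pm,P_L)\to0$.

*Rates of $Q^\pm$.* Below, $o(1)$ denotes terms that vanish as $L\to\infty$ and then $\kappa\to0$. In (11), keep the paths that have no glitch and begin a block at time one. For $n=jm$, this gives
$$Q^+(w_1\cdots w_j)\ge C^{-1}(1-\kappa)^n2^{-3n/K}\prod_{i=1}^j\frac{G^+(w_i)}{T_0}.$$
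Hence
$$h_\alpha(Q^+)\le\frac{H_\alpha(G^+)+\lambda\log T_0}{m}+o(1). \tag{19}$$

For $Q^-$, fix the initial register value and the times and values of the glitches up to time $n$. This fixes the block boundaries. If there are $j$ glitches, all but at most $2m(j+1)$ positions lie in complete, uncorrupted blocks, and the path sum of $f$ has at most $j+1$ other nonzero terms. By (4), the vector $x\mapsto P(x)2^{-f}$ on $\mathcal X^n$ therefore has $\ell_\alpha$ norm at most $C_1^{j+1}\|G^-\|_\alpha^{n/m}$, where $C_1$ does not depend on $n$, $j$, or $\kappa$.

Sum over initial register values, average over the glitches, and use the triangle inequality. Since $\mathbb EC_1^j\le(1+\kappa C_1)^n$, (12) gives
$$h_\alpha(Q^-)\ge\frac{H_\alpha(G^-)}m-o(1). \tag{20}$$

*Choice of $\nu$.* We have $P\le P^*\le T_0P$. Hence, uniformly in $m$, $\mu$, and $\nu$,
$$D(\mu\|G^\pm)=\Big(1\mp\frac1q\Big)D(\mu\|P_m)\pm\frac1qD(\mu\|\nu)+O(1).$$
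Recall that $H_\alpha(G)=\min_\mu\{H(\mu)+\lambda D(\mu\|G)\}$.

For $Q^+$, let $t=(1-1/q)\lambda$. Choose a positive $\nu$ that comes within one of the minimum in (3). Taking $\mu=\nu$ gives
$$H_\alpha(G^+)\le\min_\mu\{H(\mu)+tD(\mu\|P_m)\}+O(1).$$

For $Q^-$, let $t=(1+1/q)\lambda$, and choose $\nu$ proportional to $P_m^{t/(t-1)}$. By (2),
$$H(\mu)+\lambda D(\mu\|G^-)=H_{t/(t-1)}(P_m)+(\lambda-1)D(\mu\|\nu)+O(1).$$
Thus $H_\alpha(G^-)\ge H_{t/(t-1)}(P_m)-O(1)$.

Now choose $q$ close to $1/\epsilon$, then $m$ large, and then $\kappa$ small. By (3), (19), (20), and the continuity of $\Phi_P$, for all large $L$,
$$h_\alpha(Q^+)\le h_{\rm lo}(P)+\zeta,\qquad h_\alpha(Q^-)\ge h_{\rm up}(P)-\zeta.$$
A valid lower limit exceeds $h_\alpha(Q^+)$ with probability at most $\delta$ under $Q^+$, and hence with probability at most $\delta+o(1)$ under $P$. The same argument with $Q^-$ handles upper limits. ∎

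## Appendix C: Proof of Theorem 13, Parts 2–4

### A. Upper Limit

A *type class* is the set of all words made of $i$ blocks of length $m$ with a given empirical distribution of blocks. Let $\mathcal F$ be the family of type classes with $i\le\log L$ and $k^m\le\sqrt{\log L}$. Then $|\mathcal F|=L^{o(1)}$. Define
$$\overline h_L=\min_{\mathcal A}\frac{\log|\mathcal A|+\lambda\log(LT|\mathcal F|/\delta)}{im},$$
where the minimum is over the classes $\mathcal A\in\mathcal F$ that contain a substring of the sample.

Let $Q\in\mathcal H(T)$. By a union bound, with probability at least $1-\delta$, every such class has $Q(\mathcal A)\ge\delta/(L|\mathcal F|)$. Hölder's inequality and (5) give $Q(\mathcal A)\le|\mathcal A|^{1/\lambda}T2^{-imh_\alpha(Q)/\lambda}$. Hence $\overline h_L$ is valid.

Let $P$ be regular. Fix $m$, and let $\mu$ attain the minimum in (3) for $t=(1+\epsilon)\lambda$. Put $D_0=D(\mu\|P_m)+\log T_0+1$ and $i=\lfloor(\log L)/D_0\rfloor$. Choose classes $\mathcal A$ of $i$ blocks whose types tend to $\mu$.

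The method of types gives $\log|\mathcal A|=i(H(\mu)+o(1))$. By (4), given any past, the next $im$ symbols lie in $\mathcal A$ with probability at least
$$T_0^{-i}\,2^{-i(D(\mu\|P_m)+o(1))}\ge L^{-1+1/D_0-o(1)}.$$
The sample has $L^{1-o(1)}$ disjoint windows of this length, so it contains a word of $\mathcal A$ with probability tending to one. In that case,
$$\overline h_L\le\frac{H(\mu)+(1+\epsilon)\lambda D_0}{m}+o(1).$$
By (3), the fraction tends to $h_{\rm up}(P)$ as $m\to\infty$. ∎

### B. Lower Limit for the Min-entropy Rate

Validity is (8). A regular $P$ has $h_\infty>0$, because the conditional probability of every symbol is bounded below. Apply (9) with $T_0$ in place of $T$ and with error probability $1/\log L$. Since the order tends to infinity, $v\le(1+o(1))(\log L)/h_\infty$ with probability tending to one. Then
$$\underline h=\frac{(1-\epsilon)\log L-O(\log\log L)}{v+1}\ge(1-\epsilon)h_\infty-o(1).\qquad∎$$

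### C. Lower Limit for Finite Orders

*Definition and validity.* Given $Q\in\mathcal H(T,N)$, round its transition and emission probabilities up to multiples of $L^{-3}$ and renormalize each row. For large $L$, the result is a source $Q'\in\mathcal H(2T)$ with
$$Q(x)\le2T(1+L^{-2})^{2|x|}Q'(x)\quad\text{for all words }x. \tag{21}$$
In particular, $h_\alpha(Q)\ge h_\alpha(Q')-o(1)$. The set $\mathcal N$ of rounded sources satisfies $\log|\mathcal N|\le L^{2\rho+o(1)}$.

Let $U$ be the uniform mixture over $\mathcal N$. Using a likelihood-ratio confidence set, as in [18], define
$$\underline h_L=\inf\{h_\alpha(Q):Q\in\mathcal H(T,N),\ Q(X_1^L)\ge\delta\,U(X_1^L)\}.$$
Under $Q$, the event $Q(X_1^L)<\delta U(X_1^L)$ has probability at most $\delta$. So this limit is valid.

Let $P$ be regular. Applying (21) to both $Q$ and $P$ shows that every $Q$ in the infimum satisfies
$$Q'(X_1^L)\ge P(X_1^L)/\Lambda,\qquad\Lambda=16T^2|\mathcal N|/\delta. \tag{22}$$
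Fix $q>1$ and $\rho'$ with $q\epsilon<\rho'<1-2\rho$. By continuity of $\Phi_P$, it suffices to show that, with $P$-probability tending to one, every $Q'\in\mathcal N$ satisfying (22) has $h_\alpha(Q')\ge\Phi_P((1-1/q)\lambda)-o(1)$. We now drop the prime, so that $Q\in\mathcal N$ and $Q_*=Q^*/(2T)$.

*Words favored by $Q$ are rare.* Put $m=\lceil\log^2L\rceil$. Let $\mathcal A$ be the set of words $w$ of length at most $m$ such that $Q_*(w)>12P^*(w)$ and no proper prefix has this property. Put $p=\sum_{w\in\mathcal A}Q_*(w)$.

Cut the sample into $l=\lfloor L/m\rfloor$ blocks of length $m$, and count the blocks that begin with a word of $\mathcal A$. By (4), this count dominates $\mathrm{Bin}(l,p)$ under $Q$, and it is dominated by $\mathrm{Bin}(l,p/12)$ under $P$. Split according to whether the count is at least $lp/2$. Chernoff's bounds give
$$P\big(Q(X_1^L)\ge P(X_1^L)/\Lambda\big)\le2^{-lp/2}+\Lambda e^{-lp/8}.$$
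Since $1-\rho'>2\rho$, a union bound over $\mathcal N$ shows that, with probability tending to one, every $Q$ satisfying (22) has $p<L^{-\rho'}$.

*From rare words to the rate.* Fix such a $Q$. Let $\mathcal W$ consist of $\mathcal A$ and the words of length $m$ that have no prefix in $\mathcal A$. For $w\in\mathcal W$, let $w^-$ be $w$ without its last symbol. Then
$$Q^*(w)\le Q^*(w^-)\le24T\,P^*(w^-)\le C_2T\,P_*(w),$$
where $C_2\ge1$ depends only on the regular source $P$.

Put $g(w)=Q^*(w)^qP_*(w)^{1-q}$. On $\mathcal W$, we have $g(w)\le(C_2T)^qP_*(w)$. Since $q\epsilon<\rho'$, for large $L$,
$$\sum_{w\in\mathcal A}g(w)\le(C_2T)^qp\le\frac14,\qquad\sum_{w\in\mathcal W\setminus\mathcal A}g(w)\le(C_2T)^q.$$
With $z=(4(C_2T)^q)^{-1/m}=2^{-o(1)}$, it follows that $\sum_{w\in\mathcal W}g(w)z^{|w|}\le\frac12$.

Every word $x$ is a concatenation of words of $\mathcal W$ and a remainder shorter than $m$. By (4), $Q(x)^qP(x)^{1-q}$ is at most the product of $g$ over these pieces. Summing over the number of pieces gives
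$$\sum_{x\in\mathcal X^n}Q(x)^qP(x)^{1-q}\le Cz^{-n},$$
where $C$ does not depend on $n$. For every probability vector $\mu$ on $\mathcal X^n$, Jensen's inequality shows that the logarithm of the left side is at least $(q-1)D(\mu\|P_n)-qD(\mu\|Q_n)$. Therefore
$$D(\mu\|Q_n)\ge\Big(1-\frac1q\Big)D(\mu\|P_n)-\frac{n\log(1/z)+\log C}{q}.$$
Insert this into (3) with $t=\lambda$ and let $n\to\infty$. We obtain $h_\alpha(Q)\ge\Phi_P((1-1/q)\lambda)-o(1)$, uniformly in $Q$. ∎
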